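# Nearly Tight Dimension-Free Guarantees for Learning $(\epsilon,\gamma,\tau)$-Good Gaussian Similarity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-based classifiers often rely on a Mahalanobis matrix fitted to the training data. When only its spectral norm is constrained, the available guarantees for nonlinear similarities deteriorate with the dimension. This includes the robustness bound of Nicolae et al. (2014), who proposed that constraint for learning $(\epsilon,\gamma,\tau)$-good similarities. We determine how far their guarantee for the Gaussian similarity can be improved in high dimension. With spectral norm $\lambda$, margin $\gamma$ and $n$ examples, the optimal classification error for $\epsilon=0$ is $\lambda/(\gamma^2n)$ up to logarithmic factors, with no dependence on the dimension. We also show that this rate fails for arbitrary empirical minimizers, for the hinge loss, and for the other decreasing radial similarities.

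## 1 Introduction

Learning a metric on $\mathbb R^d$ adds of order $d^2$ parameters to a classifier, and norm constraints are the usual way of paying for them. Nicolae et al. (2014) bounded the generalization gap of the classifier of Balcan et al. (2008) through the Lipschitz constant of the similarity. The spectral norm of the Mahalanobis matrix $A$ controls this constant, so they suggested learning a good similarity while keeping $\|A\|_2$ small. However, their bound needs exponentially many examples in $d$, and a spectral constraint still lets $A$ store one bit per coordinate.

In this paper, we show that the constraint $\|A\|_2\le\lambda$ nevertheless removes the dimension for the Gaussian similarity. Our main tool is a margin bound whose complexity term is, up to logarithms,
$$\lambda/\gamma^2+\operatorname{tr}A .$$
The trace is not divided by $\gamma^2$, and a pruning step reduces it to $O(\lambda/\gamma^2)$. Four lower bounds delimit this result:

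- No learner does better than order $\lambda/\gamma^2$ examples.
- Without pruning, an empirical minimizer can need $e^{\Theta(\lambda)}$ examples.
- Approaching the best hinge loss needs $\Omega(d)$ examples.
- With a non-Gaussian radial similarity, even classification needs $\Omega(d)$ examples.

## 2 Notations and Related Work

We observe $n$ independent examples $(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is the unit ball of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for basis vectors and $[t]_+=\max(0,t)$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

For $f:\mathcal X\to\mathbb R$, let $\mathcal R(f)=\mathbb E[1-yf(x)]_+$ be the hinge risk and $\hat{\mathcal R}(f)$ its empirical version. Let $\mathrm{err}(f)=\Pr(\operatorname{sign}f(x)\ne y)$, and let $\widehat{\mathrm{err}}(f)$ be the fraction of training examples with $y_if(x_i)<1$.

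**Definition 1** (Balcan et al., 2008). A similarity $K:\mathcal X^2\to[-1,1]$ is *$(\epsilon,\gamma,\tau)$-good* for $P$ if there is a possibly randomized set of "reasonable" points, of probability at least $\tau$, such that $\mathcal R(g/\gamma)\le\epsilon$, where $g(x)=\mathbb E[y'K(x,x')\mid x'\text{ is reasonable}]$.

We absorb the bandwidth into $A\succeq0$ and write the Gaussian similarity as
$$K_A(x,x')=\exp\big(-\tfrac12(x-x')^TA(x-x')\big).$$
We call $A$ *admissible* if $A\succeq0$ and $\|A\|_2\le\lambda$. Then $K_A$ is $l$-Lipschitz in its first argument with $l=\sqrt{\lambda/e}$. Unless stated otherwise, $\lambda\ge1\ge\gamma$. Given landmarks $c_j$, the metric and the classifier can be learned together by solving
$$\min\ \hat{\mathcal R}(f)\quad\text{s.t.}\quad f=\sum_j\alpha_jK_A(\cdot,c_j),\quad\|\alpha\|_1\le1/\gamma,\quad A\text{ admissible}.\tag{1}$$

**Theorem 1** (Nicolae et al., 2014). *Partition $\mathcal X\times\{-1,1\}$ into $M$ cells, each with a single label and diameter at most $\rho$. With probability at least $1-\delta$, the learned classifier satisfies*
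$$|\mathcal R(f)-\hat{\mathcal R}(f)|\le\frac{l\rho}\gamma+\Big(1+\frac1\gamma\Big)\sqrt{\frac{2M\ln2+2\ln(1/\delta)}n}.$$

The result is stated for fixed $A$, but its robustness proof (Xu & Mannor, 2012) covers every feasible point of (1). Since $M\ge\rho^{-d}$, the resulting rate is $n^{-1/(d+2)}$.

The closest bounds for learned Gaussian kernels are polynomial in $d$. Srebro & Ben-David (2006) obtain the complexity $\tilde O(d^2+1/\gamma^2)$, and Ying & Campbell (2010) use the same pseudo-dimension. Under a spectral normalization, Verma & Branson (2015) obtain a term $\tilde O(d^2)$ for Lipschitz classifiers and show that a dependence on $d$ is necessary in general. Their refined bounds involve $\|A\|_F^2$, which can equal $\lambda^2d$. For neural networks, Vardi et al. (2022) show that spectral constraints give width-independent bounds for suitable analytic activations, generally with exponential dependence on the norm. We know of no earlier bound for learned Gaussian metrics that is both independent of $d$ and polynomial in $\lambda$.

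Our upper bounds cover kernel machines as well as Problem (1). Let $\mathcal H$ be the reproducing kernel Hilbert space with features $\Phi(u)=e^{-|\cdot-u|^2/2}$. Set
$$\|f\|_A=\min\{\|F\|_{\mathcal H}:f(x)=F(A^{1/2}x)\text{ on }\mathcal X\},$$
which is the kernel norm of $K_A$. We have $\|f\|_A\le\|\alpha\|_1$ in (1), and $\|g\|_A\le1$ in Definition 1.

## 3 Consistency Guarantees

We first recall the classical link between shattering and margin bounds.

**Definition 2.** A class of functions *shatters* $x_1,\dots,x_N$ if there are $r_1,\dots,r_N\in[-1,1]$ such that, for every $y\in\{-1,1\}^N$, some $f$ in the class satisfies $y_i(f(x_i)-r_i)\ge1/16$ for all $i$.

**Theorem 2** (Bartlett, 1998; Alon et al., 1997). *Suppose a class shatters at most $D\ge1$ points. With probability at least $1-\delta$, every $f$ in it satisfies*
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}(f)+\sqrt{\widehat{\mathrm{err}}(f)\,\xi}+\xi,\tag{2}$$
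*where $\xi=C(D\ln^2(2n)+\ln(1/\delta))/n$.*

This is the relative margin bound applied to the functions clipped to $[-1,1]$, which is why only thresholds in $[-1,1]$ matter. Our main technical result bounds $D$.

**Theorem 3.** *Let $\mathcal F$ consist of all $f$ such that $\|f\|_A\le B$ for some admissible $A$ with $\operatorname{tr}A\le T$, where $B\ge1$. Put $Q=\lambda B^2+T$. In every dimension, $\mathcal F$ shatters at most $CQ\ln^{12}(2Q)$ points.*

We prove this by transmitting a random labeling of a shattered set with little information. The proof borrows Gaussian perturbation from PAC-Bayes analysis (Langford & Shawe-Taylor, 2002), descriptions by unbiased estimators (Daniely & Granot, 2019), Fourier features (Rahimi & Recht, 2007), random projections (Johnson & Lindenstrauss, 1984) and ball growing (Awerbuch, 1985).

A *sender* knows a uniformly random $Y\in\{-1,1\}^N$, has private randomness, and sees everything the *receiver* receives. The sender transmits a bounded number of messages of two types:

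- An element of a finite set known to the receiver. Its cost is the logarithm of the size of that set.
- A vector $w\in\mathbb R^d$, which is received with fresh $\mathcal N(0,\mathrm{Id})$ noise added. Its cost is $|w|^2/2$.

The messages received so far determine the type of the next one, and when to stop.

**Lemma 1.** *If the receiver can guess $Y$ with at most $N/4$ wrong coordinates in expectation, the expected total cost is at least $N/8$.*

*Proof.* Consider the reference law on transcripts under which each message is uniform or standard Gaussian, according to its type. Condition on $Y$ and on the sender's randomness. By the chain rule, the relative entropy of the transcript with respect to the reference law equals the conditional expected cost. Hence the expected cost is at least the mutual information between $Y$ and the transcript. The bits of $Y$ are independent, so Fano's inequality and concavity of the binary entropy $H$ bound this information below by $N(\ln2-H(1/4))\ge N/8$. ∎

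The next lemma is the core of the argument. Estimating $F(z)$ to constant accuracy would require $|z|^2$ to accuracy about $1/\|F\|$, which is too expensive. We estimate $e^{|z|^2/2}F(z)$ instead. The estimates of squared norms may then get coarser along the principal components, at the same rate as the contributions of those components decrease.

**Lemma 2.** *Suppose both parties know $x_1,\dots,x_N\in\mathcal X$, an index $o$, an integer $k\ge1$ and $R\ge1$. Suppose the sender also knows:*

- *a matrix $L$ with $\|L\|_2^2\le\lambda$;*
- *a nonempty index set $I$ such that $z_i=L(x_i-x_o)$ satisfies $|z_i|\le R$ for $i\in I$;*
- *a finite sum $F=\sum_ta_t\Phi(u_t)$ with $\|F\|^2\le k$.*

*At expected cost $O(\lambda kR^6\ln^3(2kR))$, the receiver can compute numbers $S_1,\dots,S_N$ such that, for $i$ uniform in $I$,*
$$\Pr\Big(\big|e^{-|z_i|^2/2}S_i-F(z_i)\big|>\tfrac1{64}\Big)\le\tfrac1{10}.$$

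*Proof.* Write $z=z_i$, where $i$ is uniform in $I$ and independent of the protocol. Let $J$ be the least integer with $2^J\ge10^8kR^2$.

*Decomposition.* If needed, pad the vectors $z_i,u_t$ with zeros so that there are at least $2^J$ coordinates. Rotate them so that $\mathbb E\,zz^T$ is diagonal with nonincreasing entries, and change $L$ accordingly. This preserves $\|L\|_2$, $\|F\|$ and the values $F(z_i)$. The $t$-th diagonal entry is at most $R^2/t$.

For $1\le j\le J$, block $j$ consists of coordinates $2^{j-1},\dots,2^j-1$. Block $J+1$ consists of the rest. Let $z^{(j)}$ and $z^{\le j}$ be the projections on block $j$ and on the first $j$ blocks. Define
$$q_j=|z^{(j)}|^2,\qquad D_0=F(0),\qquad D_j=F(z^{\le j})-e^{-q_j/2}F(z^{\le j-1}).$$
Telescoping gives
$$F(z)=\sum_{j=0}^{J+1}p_jD_j,\qquad p_j=\exp\Big(-\frac12\sum_{t>j}q_t\Big)\le1.\tag{3}$$

*Representation of $D_j$.* Let $\omega$ be standard Gaussian and $W(\omega)=\sum_ta_te^{-\mathrm i\,\omega\cdot u_t}$. Then $\mathbb E|W|^2=\|F\|^2$ and $F(u)=\mathbb E[We^{\mathrm i\,\omega\cdot u}]$ for every $u$. For $j\ge1$, let $\mathbb E_j$ and $\nabla_j$ denote integration and differentiation in block $j$ of $\omega$. For any finite combination $\phi$ of functions $e^{\mathrm i\,\omega\cdot u}$, the Cauchy–Schwarz and Gaussian Poincaré inequalities give
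$$\big|\mathbb E[W(\phi-\mathbb E_j\phi)]\big|^2\le k\,\mathbb E|\nabla_j\phi|^2.$$
So $\mathbb E[W(\phi-\mathbb E_j\phi)]$ is a linear functional of $\nabla_j\phi$ of norm at most $\sqrt k$. Represent it by the Riesz theorem, and take $\phi=e^{\mathrm i\,\omega\cdot z^{\le j}}$. We obtain a complex vector $V_j(\omega)$, supported on block $j$ and not depending on $z$, with
$$\mathbb E|V_j|^2\le k,\qquad D_j=\mathbb E_\omega\big[(V_j\cdot z)\,e^{\mathrm i\,\omega^{\le j}\cdot z}\big].\tag{4}$$
Averaging also over $z$, the bound on the diagonal entries gives
$$\mathbb E D_j^2\le\mathbb E|V_j\cdot z|^2\le kR^22^{1-j}\qquad(1\le j\le J+1).\tag{5}$$

*Measurements.* To *measure* a real vector $v$, the sender transmits $2L^Tv$, at cost at most $2\lambda|v|^2$. The receiver takes the inner product of the received vector with $(x_i-x_o)/2$, which has norm at most one. The receiver then adds independent Gaussian noise to bring the noise variance up to one. The result is
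$$[v]=v\cdot z+\mathcal N(0,1).$$
For a given $i$, different measurements have independent noises.

*Estimators.* Put $m=\lceil200J^2R^4\rceil$. For $1\le j\le J$, let $b_j=\sqrt{2^j/k}$ and repeat the following $m2^{J-j}$ times. The sender draws a fresh $\omega$ and makes four measurements, from which the receiver forms
$$X_j=\frac{\sqrt e}{b_j}\big([b_j\operatorname{Re}V_j]+\mathrm i\,[b_j\operatorname{Im}V_j]\big)\exp\big(\mathrm i\,[\omega^{\le j}]\big),\qquad Z_j=[\omega^{(j)}]^2-1.$$
Let $\hat D_j$ and $\hat q_j$ be the averages of $\operatorname{Re}X_j$ and $Z_j$ over the repetitions.

Given $i$, the mean of $X_j$ is $D_j$, by (4) and because $\mathbb Ee^{\mathrm i\mathcal N(0,1)}=e^{-1/2}$. By (5),
$$\mathbb E|X_j|^2\le e\,(kR^22^{1-j}+2b_j^{-2})\le11kR^22^{-j}.$$
Given $i$, we also have $[\omega^{(j)}]\sim\mathcal N(0,1+q_j)$. So $Z_j$ has mean $q_j$ and variance $2(1+q_j)^2\le8R^4$. With $\eta_j=\frac12\sum_{t\le j}(\hat q_t-q_t)$, conditional independence yields
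$$\mathbb E(\hat D_j-D_j)^2\le\frac{11\cdot10^{-8}}m,\qquad\mathbb E\eta_j^2\le\frac{4R^42^{j-J}}m.\tag{6}$$
The sender also transmits $\hat D_0$, a rounding of $F(0)\in[-\sqrt k,\sqrt k]$ to within $1/128$. The receiver outputs
$$S_i=\sum_{j=0}^J\hat D_j\exp\Big(\frac12\sum_{t\le j}\hat q_t\Big),\qquad\text{so that}\qquad e^{-|z|^2/2}S_i=\sum_{j=0}^Jp_j\hat D_je^{\eta_j}.$$

*Error.* By (6) and Chebyshev's inequality, all $|\eta_j|$ are at most one, except with probability $8R^4/m\le0.04$. In that case, comparison with (3) bounds the error by $1/128+\mathcal E$, where
$$\mathcal E=|D_{J+1}|+\sum_{j=1}^J\big(e|\hat D_j-D_j|+2|D_j\eta_j|\big).$$
The powers of $2^j$ in (5) and (6) cancel, so Cauchy–Schwarz gives $\mathbb E|D_j\eta_j|\le10^{-4}R^2\sqrt{8/m}$. Also $\mathbb E|D_{J+1}|\le10^{-4}$ by (5). Therefore
$$\mathbb E\,\mathcal E\le10^{-4}\big(1+15JR^2/\sqrt m\big)\le3\cdot10^{-4}.$$
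By Markov's inequality, $\Pr(\mathcal E>1/128)\le0.04$. This proves the accuracy claim.

*Cost.* In one repetition at level $j$, the expected squared norms of the four measured vectors sum to at most $3\cdot2^j$. The total expected cost is thus at most $6\lambda Jm2^J+O(\ln2k)=O(\lambda kR^6J^3)$. ∎

*Proof of Theorem 3.* Let $x_1,\dots,x_N$ be shattered with thresholds $r_i$, all known to both parties. We may assume $N\ge10^7B^2$. Given $Y$, the sender picks $A$ and $F$, with $\|F\|\le B$, such that $f=F(A^{1/2}\cdot)$ realizes $Y$. Write $z_i=A^{1/2}x_i$, and set
$$\Delta=\sqrt{4\ln N+8},\qquad R=2\Delta\log_{1.01}N,\qquad\beta=\frac1{25R^2}.$$

*Step 1: distances.* The sender transmits $m_0=\lceil8\beta^{-2}\ln(100N^2)\rceil$ independent $\mathcal N(0,A)$ vectors. The expected cost is at most $m_0T/2=O(T\ln^7N)$. Given $Y$, the received vectors $w_t$ are independent $\mathcal N(0,A+\mathrm{Id})$. They define a pseudometric
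$$\varrho(i,i')^2=\frac1{m_0}\sum_t\big(w_t\cdot(x_i-x_{i'})\big)^2.$$
Let $v_{ii'}=|z_i-z_{i'}|^2+|x_i-x_{i'}|^2$. The chi-square tail bound $2e^{-m_0\beta^2/8}$ and a union bound show that, with probability at least $0.99$,
$$|\varrho(i,i')^2-v_{ii'}|\le\beta v_{ii'}\quad\text{for all }i,i'.\tag{7}$$
If (7) fails, the sender transmits an empty list in Step 3, and we count all guesses as wrong. Assume from now on that (7) holds.

*Step 2: groups.* Both parties run the following procedure. Take the first remaining index $o$, and let $U_t$ be the set of remaining indices within $\varrho$-distance $t\Delta$ of it. Choose the least $t\ge0$ with $\#U_{t+1}\le1.01\,\#U_t$. Make $U_t$ a group with center $o$, remove $U_{t+1}$, and repeat.

At most $0.01N$ indices end up in no group. Each chosen $t$ is at most $\log_{1.01}N$, and distinct groups are more than $\Delta$ apart. By (7) and $|x_i-x_{i'}|\le2$, we get two facts:

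- If $i,i'$ lie in different groups, then $|z_i-z_{i'}|^2\ge\Delta^2/2-4=2\ln N$. Hence $K_A(x_i,x_{i'})\le1/N$.
- If $i$ lies in the group with center $o$, then $|z_i-z_o|^2\le v_{io}\le R^2$. Hence $\hat d_i=\varrho(i,o)^2-|x_i-x_o|^2$ is within $1/25$ of $|z_i-z_o|^2$.

*Step 3: splitting the norm among the groups.* Denote the groups by $I_c$. Let $G\in\mathcal H$ minimize $\|G\|^2+\sum_i(F(z_i)-G(z_i))^2$, where the sum is over grouped indices. Stationarity and comparison with $F$ give
$$G=\sum_ia_i\Phi(z_i),\qquad a_i=F(z_i)-G(z_i),\qquad\|G\|^2+|a|^2\le B^2.$$
Put $F_c=\sum_{i\in I_c}a_i\Phi(z_i)$. Let $\Gamma$ be the Gram matrix of the grouped points with its within-group entries set to zero. Its entries lie in $[0,1/N]$, so $\|\Gamma\|_2\le1$. Consequently
$$\sum_c\|F_c\|^2=\|G\|^2-a^T\Gamma a\le B^2,$$
$$\sum_c\sum_{i\in I_c}(F(z_i)-F_c(z_i))^2=|a+\Gamma a|^2\le4B^2.$$
Thus $|F(z_i)-F_c(z_i)|\le1/64$ for all but at most $0.01N$ grouped indices.

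Call a group *active* if $\|F_c\|>1/64$, and let $k_c=\lceil\|F_c\|^2\rceil\le N$. There are at most $64^2B^2$ active groups, and their $k_c$ sum to $O(B^2)$. The sender transmits their list, with the $k_c$, at cost $O(B^2\ln N)$.

*Step 4: decoding.* For each active group, apply Lemma 2 with $L=A^{1/2}$, the integer $k_c$ and the function $F_c(\cdot+z_o)$. Since $R=O(\ln^{3/2}N)$, the total expected cost is $O(\lambda B^2\ln^{12}N)$. The receiver sets $\hat f_i=e^{-\hat d_i/2}S_i$ in active groups and $\hat f_i=0$ elsewhere, and guesses $\operatorname{sign}(\hat f_i-r_i)$.

In an inactive group, $|F_c|\le1/64$ everywhere. So, outside an expected fraction at most $0.01+0.01+0.01+0.1$ of the indices,
$$\hat f_i=e^{\theta_i}(f(x_i)+\zeta_i)\qquad\text{with}\qquad|\theta_i|\le\tfrac1{50},\quad|\zeta_i|\le\tfrac1{32}.$$
For these indices the guess is correct, because $Y_i(f(x_i)-r_i)\ge1/16$ and $|r_ie^{-\theta_i}-r_i|<1/32$. Lemma 1 gives $N\le CQ\ln^{12}N$, which implies the theorem. ∎

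We can now state the generalization bound.

**Theorem 4.** *Fix $T\ge0$ and let*
$$\xi=C\,\frac{(\lambda/\gamma^2+T)\ln^{14}(2n)+\ln(1/\delta)}n.$$
*With probability at least $1-\delta$, inequality (2) holds for all admissible $A$ and all $f$ with $\|f\|_A\le1/\gamma$ that meet at least one of these conditions:*

*(a) $\operatorname{tr}A\le T$;*

*(b) $f=\sum_{j=1}^s\alpha_jK_A(\cdot,c_j)$ with $\lambda s\le T$, for arbitrary landmarks $c_j$.*

*Proof.* The bound is trivial if $\lambda/\gamma^2+T>n$. Otherwise, case (a) follows from Theorems 2 and 3.

In case (b), let $\Pi$ be the orthogonal projection on the span of the vectors $A^{1/2}c_j$. Put $A'=A^{1/2}\Pi A^{1/2}$. Then $0\preceq A'\preceq A$, $\operatorname{tr}A'\le\lambda s$ and $(A-A')c_j=0$. Hence
$$K_{A'}(x,c_j)=e^{x^T(A-A')x/2}\,K_A(x,c_j).\tag{8}$$
Let $f'=\sum_j\alpha_jK_{A'}(\cdot,c_j)$. The Gram matrix of the landmarks is unchanged, so $\|f'\|_{A'}=\|f\|_A$. By (8), $f'$ has the same sign as $f$, and $|f'|\ge|f|$. Thus $\mathrm{err}(f')=\mathrm{err}(f)$ and $\widehat{\mathrm{err}}(f')\le\widehat{\mathrm{err}}(f)$. Apply (a) to $f'$. ∎

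Condition (b) can always be enforced after training, in the spirit of Cotter et al. (2013). To *prune* $(A,f)$, keep the training examples with $y_if(x_i)\ge1/2$ and start from $h=0$. While a kept example has $y_ih(x_i)<1$, add $y_iK_A(\cdot,x_i)$ to $h$.

**Corollary 1.** *With probability at least $1-\delta$, for every admissible $A$ and every $f$ with $\|f\|_A\le1/\gamma$, the pruned classifier satisfies*
$$\mathrm{err}(h)\le3\hat{\mathcal R}(f)+C\,\frac{\lambda\gamma^{-2}\ln^{14}(2n)+\ln(1/\delta)}n.$$
*If $(A,f)$ minimizes $\hat{\mathcal R}$ under these two constraints, and some admissible Gaussian similarity is $(\epsilon,\gamma,\tau)$-good for $P$, then*
$$\mathbb E\,\mathrm{err}(h)\le3\epsilon+C\,\frac{\lambda\ln^{14}(2n)}{\gamma^2n}.$$

*Proof.* We use the perceptron argument of Novikoff (1962). After $s$ updates, $\|h\|_A^2\le3s$ and $\langle f,h\rangle_A\ge s/2$. So pruning stops with $s\le12/\gamma^2$ and $\|h\|_A\le6/\gamma$. Each discarded example has hinge loss above $1/2$, so $\widehat{\mathrm{err}}(h)\le2\hat{\mathcal R}(f)$.

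Apply Theorem 4(b) with $\gamma/6$ in place of $\gamma$ and $T=12\lambda/\gamma^2$. Bounding the square root in (2) by an arithmetic mean gives the first claim. For the second, $g/\gamma$ is feasible, so $\mathbb E\hat{\mathcal R}(f)\le\epsilon$. Take $\delta=1/(2n)$. ∎

The first claim applies to every solution of (1). Since $\lambda/\gamma^2=e(l/\gamma)^2$, the ratio $l/\gamma$ of Theorem 1 controls classification without any covering term.

## 4 Limits of the Guarantees

Two of our lower bounds use the following standard argument.

**Lemma 3.** *Fix a family of similarities, a distribution $\nu$ on finitely many labeled anchors, and $N$ other points. Suppose that, for each labeling of these $N$ points, some $K$ in the family makes $g=\mathbb E_\nu[y'K(\cdot,x')]$ satisfy $yg(x)\ge\gamma$ at all points and anchors. Then every learner has expected error at least $\frac18\min(1,N/n)$ on some $P$ for which a member of the family is $(0,\gamma,1/2)$-good.*

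*Proof.* Spread mass $p=\frac12\min(1,N/n)$ uniformly over the $N$ points and label them at random. Distribute the remaining mass according to $\nu$, and declare the anchors reasonable. Each of the $N$ points is absent from the sample with probability at least $1-np/N\ge1/2$. It is then misclassified with probability $1/2$. So the error averaged over labelings is at least $p/4$. ∎

**Theorem 5.** *Let $\lambda\ge2$, $\gamma\le1/3$ and $d\ge\lambda/\gamma^2$. Every learner has expected error at least*
$$\frac18\min\Big(1,\frac\lambda{36\gamma^2n}\Big)$$
*on some $P$ for which an admissible $K_A$ is $(0,\gamma,1/2)$-good.*

*Proof.* Let $N=\lfloor(\lambda-1)/(9\gamma^2)\rfloor$, so that $\lambda/(36\gamma^2)\le N<d$. The anchors are $\pm\mathbf e_d$, with labels $\pm1$ and equal weights. The other points are $\mathbf e_1,\dots,\mathbf e_N$. Given their labels, take $v=\mathbf e_d+3\gamma\sum_iy_i\mathbf e_i$ and $A=vv^T$, which is admissible. With $t=v\cdot x$, we have $g(x)=e^{-(1+t^2)/2}\sinh t$. At all points and anchors, $yt\in[3\gamma,1]$. Hence $yg(x)\ge3\gamma/e\ge\gamma$, and Lemma 3 applies. ∎

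Corollary 1 and Theorem 5 determine the minimax error for $\epsilon=0$ up to logarithms. We next show that pruning, or a trace constraint, is necessary.

**Theorem 6.** *(a) Let $d\ge2n$ and $\gamma\le1/3$. There is a finitely supported $P$, for which $K_0$ is $(0,1,1)$-good, with the following property. If the landmarks are the support of $P$, then for every sample some $(A,\alpha)$ satisfies*
$$\|A\|_2=2\ln(3n),\quad\operatorname{tr}A=2n\ln(3n),\quad\|\alpha\|_1\le1/\gamma,\quad\hat{\mathcal R}(f)=0,\quad\mathrm{err}(f)\ge1/4.$$

*(b) For every $P$, with probability at least $1-\delta$, every feasible point of (1) satisfies*
$$\mathrm{err}(f)\le\hat{\mathcal R}(f)+\frac{2e^{\lambda/2}}{\gamma\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*Proof.* (a) Put mass $1/2$ at the origin and $1/(4n)$ at each of $\mathbf e_1,\dots,\mathbf e_{2n}$, all with label $+1$. Choose a set $U$ of $n$ indices whose points are absent from the sample. Let
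$$A=2\ln(3n)\sum_{j\in U}\mathbf e_j\mathbf e_j^T,\qquad f=2K_A(\cdot,0)-\frac1n\sum_{j\in U}K_A(\cdot,\mathbf e_j).$$
On the sample, $f=2-1/(3n)\ge1$. For $j\in U$, $f(\mathbf e_j)\le2/(3n)-1/n<0$.

(b) Consider $\tilde f(x)=e^{x^TAx/2}f(x)=\sum_j\alpha_je^{-c_j^TAc_j/2}e^{x^TAc_j}$. For the fixed kernel $e^{\lambda x\cdot x'}$, the function $e^{x^TAc}$ has norm $e^{|Ac|^2/(2\lambda)}\le e^{c^TAc/2}$. So $\tilde f$ lies in a kernel ball of radius $1/\gamma$, whose Rademacher complexity is at most $e^{\lambda/2}/(\gamma\sqrt n)$. The ramp loss $\min(1,[1-y\tilde f(x)]_+)$ lies between the classification loss and the hinge loss of $f$. Symmetrization, contraction and McDiarmid's inequality give the claim. ∎

Part (a) shows that the trace term in Theorem 4 is tight up to logarithms once $\lambda\ge2\ln(3n)$. It also shows that (1) has bad minimizers whenever $n\le e^{\lambda/2}/3$. With part (b), this means that for fixed $\gamma$, a dimension-free guarantee covering all minimizers needs $e^{\Theta(\lambda)}$ examples. After pruning, $\tilde O(\lambda)$ examples suffice.

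Theorem 1 concerns the hinge loss. For that loss, no algorithm avoids the dimension.

**Theorem 7.** *Let $\lambda=1$ and $n\le d/10$. For every learner with real-valued output $h$, there are $P$ and $\epsilon$ such that an admissible $K_A$ is $(\epsilon,1,1/2)$-good for $P$, and $\mathbb E\,\mathcal R(h)\ge\epsilon+1/15$.*

*Proof.* Put mass $1/2$ at the origin, label it $+1$, and declare it reasonable. Put mass $1/(2d)$ at each $\mathbf e_i$, with a random label $y_i$. Let $A$ be diagonal with $A_{ii}=(1-y_i)/2$, and let $\epsilon=\mathcal R(K_A(\cdot,0))$. The mean of $\epsilon$ over labelings is $(1+e^{-1/2})/4<0.402$.

Each $\mathbf e_i$ is unseen with probability at least $0.95$, and then any prediction has mean hinge loss at least one there. So the mean of $\mathcal R(h)$ is at least $0.475$. Some labeling therefore has the stated gap. ∎

Identity (8) relies on the factorization of the Gaussian, a property known to characterize it among isotropic kernels (Stein, 1999). The dimension-free guarantee characterizes it too.

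**Theorem 8.** *Let $\lambda>0$. Let $\psi:[0,4\lambda]\to[-1,1]$ be continuous, strictly decreasing and positive on $[0,\lambda]$, with $\psi(0)=1$. Suppose $\psi$ is not of the form $e^{-ct}$ on $[0,\lambda]$. Then there is $\gamma>0$, depending only on $\psi$ and $\lambda$, with the following property. For every $d\ge3$, every learner has expected error at least $\frac18\min(1,(d-2)/n)$ on some $P$ for which $\psi((x-x')^TA(x-x'))$ is $(0,\gamma,1/2)$-good for an admissible $A$.*

*Proof.* The function $\ln\psi$ is continuous and not affine on $[0,\lambda]$. So there are $s,t>0$ with $s+2t\le\lambda$ for which the ratios
$$r_0=\frac{\psi(s+t)}{\psi(s)},\qquad r_1=\frac{\psi(s+2t)}{\psi(s+t)}$$
differ. Both lie in $(0,1)$, and $r_0>\psi(s+t)$. Choose $r$ strictly between them with $r>\psi(s+t)$.

The anchors are $(\mathbf e_1,+1)$ and $(\mathbf e_2,-1)$, with weights in the ratio $r:1$. For $b_3,\dots,b_d\in\{0,1\}$, take $A=\operatorname{diag}(s,s+t,tb_3,\dots,tb_d)$. Then
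$$\begin{aligned}(1+r)\,g(\mathbf e_1)&=r-\psi(2s+t)>0,\\(1+r)\,g(\mathbf e_2)&=r\psi(2s+t)-1<0,\\(1+r)\,g(\mathbf e_i)&=\psi(s+tb_i)\,(r-r_{b_i})\qquad(i\ge3).\end{aligned}$$
The last expression has opposite signs for $b_i=0$ and $b_i=1$, so every labeling of $\mathbf e_3,\dots,\mathbf e_d$ is realized. The four possible values of $g$ are nonzero and do not depend on $d$. Let $\gamma$ be their smallest absolute value and apply Lemma 3. ∎

These results separate the three similarities considered by Nicolae et al. (2014), although all three have Lipschitz constants independent of $d$.

**Similarity function 1.** The Mahalanobis similarity $1-(x-x')^TA(x-x')$ with $\lambda\le1/2$ falls under Theorem 8. Learning with it needs $\Omega(d)$ examples at a fixed margin. The same holds for the Laplace profile $\psi(t)=e^{-\sqrt t}$.

**Similarity function 2.** The bilinear similarity $x^TAx'$ makes $g$ a linear function of norm at most $\lambda$. Classical dimension-free margin bounds apply, and the classifiers are halfspaces.

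**Similarity function 3.** The Gaussian similarity gives nonlinear classifiers. By Corollary 1 and Theorem 5, reaching a small constant error when $\epsilon=0$ takes $\tilde\Theta(\lambda/\gamma^2)$ examples in high dimension.

## 5 Conclusion

We showed that a spectral norm constraint suffices to learn with a good Gaussian similarity in any dimension, and that the optimal rate is governed by $(l/\gamma)^2/n$. The guarantee needs a sparse classifier or a bounded trace, and it does not extend to the hinge loss or to other radial profiles. Our upper and lower bounds differ by a factor $\ln^{14}(2n)$, and we did not optimize the factor 3 in front of $\epsilon$. The results are statistical: pruning is efficient, but the minimization over $A$ is nonconvex, and we make no claim about its running time.
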